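# A matrix-free curvilinear method that finds generalized second-order points without Hessian continuity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large scale unconstrained optimization; Curvilinear search; Negative curvature direction; Generalized Hessian; Minimal-memory BFGS; Worst-case complexity

## Abstract

The convergence theorem of Apostolopoulou, Sotiropoulos and Botsaris for their curvilinear BFGS method assumes bounded matrices and directions. Its second-order conclusion concerns the BFGS matrices and not the objective. We keep the minimal-memory BFGS direction and replace the negative curvature direction by a randomized one, computed from gradient differences.

Let the objective be bounded below and have an $L$-Lipschitz gradient, with $L$ known. With high probability the method stops at a point whose gradient has norm at most $\epsilon$, and at which some average of the Hessians within distance $\delta$ has no eigenvalue below $-\eta$. No continuity of the Hessian is needed. In exact arithmetic the number of evaluations is polynomial in $1/\epsilon$, $1/\eta$, $1/\delta$, $L$ and the initial gap, and only polylogarithmic in the dimension $n$. The method stores $O((L/\eta)^2\log n)$ vectors.

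A nonterminating version drives the gradient to zero for every continuously differentiable function with a compact level set. If the gradient is also locally Lipschitz, then almost surely the generalized Hessian at every limit point contains a positive semi-definite matrix.

## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}, \tag{1.1}$$

where $f$ is continuously differentiable and $n$ is too large for matrices to be stored. McCormick [19], Moré and Sorensen [20] and Goldfarb [11] combined a Newton-type direction $p$ with a negative curvature direction $d$ along curves such as $x+\alpha^2p+\alpha d$. With exact, continuous Hessians, such searches lead to second-order critical points.

Apostolopoulou, Sotiropoulos and Botsaris [4] obtained both directions in closed form from a minimal-memory BFGS matrix $B_k$. Their main convergence result [4, Theorem 5.4] assumes a compact level set and bounded sequences $\{B_k\}$, $\{p_k\}$, $\{d_k\}$. It states that $g_k\to0$ and $d_k^TB_kd_k\to0$. The second limit does not exclude saddle points. For $f(u,v)=u^2+(v^2-1)^2$, started at $(1,0)$ with positive scaling parameters, every $B_k$ is positive definite and every $d_k$ is zero. The iterates stay on the line $v=0$, whose only stationary point is a saddle.

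Later matrix-free methods give guarantees for the true Hessian. Perturbed gradient descent [15] finds approximate second-order points at a cost polylogarithmic in $n$. The methods of [1,2,6,22,24] need $O(\epsilon^{-7/4})$ gradients or Hessian-vector products, up to logarithmic factors. All these results assume a *Lipschitz continuous Hessian*, which lets one treat the Hessian as constant over a step. This assumption is absent from [4]. It fails for objectives built from Huber losses, squared hinge losses or quadratic penalties for inequalities.

If only the gradient is Lipschitz, second-order conditions are expressed through the generalized Hessian [14]. Their approximate form takes Hessians over a ball of radius $\delta$, following Goldstein [12]. Guan and So [13] proved that deterministic zero-respecting methods cannot guarantee such a point in finitely many steps, even with a second-order oracle. A randomized method can smooth $f$ by an isotropic Gaussian, as in [16], and then apply the theory for Lipschitz Hessians. But smoothing within a ball of radius $\delta$ gives a Lipschitz constant of order $L\sqrt n/\delta$, so the resulting bounds are polynomial in $n$. For the *first-order* Goldstein condition, randomized bounds independent of $n$ are known [9,25].

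Our aim is a second-order counterpart of those bounds. Let $f$ have an $L$-Lipschitz gradient, let $\Delta=f(x_0)-\inf f<\infty$ and let $0<\eta\le L$. Theorem 5.3 shows that a modification of the method of [4] finds, with high probability, a point $x$ such that $\|\nabla f(x)\|\le\epsilon$ and $G\ge-\eta I$ for some average $G$ of Hessians within distance $\delta$ of $x$. Up to a factor polylogarithmic in $n$ and the other data, the number of evaluations is

$$O\left(\frac{L\Delta}{\epsilon^2}+\Big(1+\frac{\Delta}{\eta\delta^2}\Big)\Big(\frac L\eta\Big)^5\right).$$

To our knowledge, this is the first second-order bound for this function class that is not polynomial in $n$. Some dependence on $n$ is to be expected, since approximating an extreme eigenvector already takes $\Omega(\log n)$ matrix-vector products [23]. Theorem 5.4 is the asymptotic form of the result. It removes the boundedness hypotheses of [4, Theorem 5.4] and, for locally Lipschitz gradients, gives an almost sure second-order condition on $f$ itself.

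The improvement has a price. The new direction is random, and its computation stores $O((L/\eta)^2\log n)$ vectors instead of $O(1)$. It also uses extremely small difference steps, so the results are statements about exact arithmetic.

The construction draws on three known ideas:

- matrix multiplicative weights [5], with a polynomial potential in the spirit of [3] and Gaussian sampling as in [8];
- the use of a regret bound to produce a Goldstein-type certificate [9];
- the fact that a Lipschitz map is nearly affine at most scales [10].

The new step is to connect them through Gaussian integration by parts. This makes the Hessians at *rejected* trial points valid feedback for learning the covariance of the next trial step.

Section 2 contains the definitions and Section 3 the properties of the approximate Hessians. The two directions are constructed in Section 4. The algorithm and the main theorems are in Section 5, and Section 6 concludes.

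**Notation.** We write $g=\nabla f$ and $g_k=g(x_k)$, and assume $n\ge2$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For symmetric matrices, $\langle A,G\rangle=\operatorname{tr}(AG)$, $\lambda_1(A)$ is the smallest eigenvalue, and $A\ge G$ means that $A-G$ is positive semi-definite. The letters $\xi$ and $\zeta$, with or without indices, denote independent standard Gaussian vectors in $\mathbb R^n$.

## 2. Preliminaries

We use the following two assumptions separately.

**Assumption 2.1.** *The function $f$ is continuously differentiable on $\mathbb R^n$, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is compact.*

**Assumption 2.2.** *The function $f$ is differentiable, and $\|g(z)-g(z')\|\le L\|z-z'\|$ for all $z,z'\in\mathbb R^n$.*

If $g$ is locally Lipschitz, then $\nabla^2f$ exists almost everywhere and is symmetric. Put

$$\partial^2_\delta f(x)=\overline{\operatorname{conv}}\{\nabla^2f(z)\mid \|z-x\|\le\delta,\ \nabla^2 f(z)\text{ exists}\},\qquad \partial^2f(x)=\bigcap_{\delta>0}\partial^2_\delta f(x).$$

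The set $\partial^2f(x)$ is the generalized Hessian of [14]. It equals $\{\nabla^2f(x)\}$ when $f\in C^2$.

**Definition 2.3.** A point $x$ satisfies the *$(\eta,\delta)$-curvature condition* if $G\ge-\eta I$ for some $G\in\partial_\delta^2f(x)$. It is an *$(\epsilon,\eta,\delta)$-second-order point* if, in addition, $\|g(x)\|\le\epsilon$.

Here a single matrix must serve for all directions. The condition therefore implies the one studied in [13], where the matrix may depend on the direction.

For $a>0$ let $f_a(z)=\mathbb Ef(z+a\zeta)$, $g_a=\nabla f_a$ and $H_a(z)=\nabla^2f_a(z)=\mathbb E\nabla^2f(z+a\zeta)$. For any function $F$, denote the second difference at a given point $x$ by

$$S_F(u)=F(x+u)+F(x-u)-2F(x).$$

**Lemma 2.4.** *Let Assumption 2.2 hold.*

*(a) We have $|f_a-f|\le Lna^2/2$, $\|g_a-g\|\le La\sqrt n$ and $\|H_a\|\le L$.*

*(b) If $\psi:\mathbb R^n\to[0,2L]$ is measurable, then $|\mathbb E\psi(z+a\zeta)-\mathbb E\psi(z'+a\zeta)|\le L\|z-z'\|/a$. In particular, $H_a$ is $(L/a)$-Lipschitz.*

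*(c) If $u\sim N(0,\Gamma)$ and $\tau$ is independent of $u$ and uniform on $[0,1]$, then*

$$\mathbb E\,S_{f_a}(u)=\mathbb E\langle\Gamma,H_a(x+\sqrt\tau\,u)\rangle. \tag{2.1}$$

**Proof.** Part (a) follows from the Lipschitz bound, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2=n$.

By Pinsker's inequality, the two Gaussian laws in (b) have total variation distance at most $\|z-z'\|/(2a)$. This gives the first claim. The second follows with $\psi=L+v^T\nabla^2f\,v$ for unit vectors $v$.

For (c), Gaussian integration by parts gives, for $t>0$,

$$\frac d{dt}\mathbb Ef_a(x+\sqrt t\,u)=\frac1{2\sqrt t}\mathbb E\big[g_a(x+\sqrt t\,u)^Tu\big]=\frac12\mathbb E\langle\Gamma,H_a(x+\sqrt t\,u)\rangle.$$

Integrate over $[0,1]$ and use the symmetry of $u$. □

We also need the following consequence of [17, Lemma 1]. Let $Q$ be a convex combination of squares of independent standard normal variables, with all weights at most $b$. Then, for $t>0$,

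$$\mathbb P\big(Q\ge1+2\sqrt{bt}+2bt\big)\le e^{-t},\qquad\mathbb P\big(Q\le1-2\sqrt{bt}\big)\le e^{-t}. \tag{2.2}$$

In particular, every centered Gaussian vector $u$ satisfies

$$\mathbb P\big(\|u\|^2>5K\,\mathbb E\|u\|^2\big)\le e^{-K}\qquad(K\ge1). \tag{2.3}$$

## 3. Properties of the approximate Hessians

We use two kinds of approximation. The first is the minimal-memory BFGS matrix. Fix $c\in(0,1)$ and $\theta_0>0$, and let $s=s_{k-1}=x_k-x_{k-1}$ and $y=y_{k-1}=g_k-g_{k-1}$. If $k\ge1$ and

$$s^Ty>c\max\{\|s\|\|y\|,\ \theta_0\|s\|^2\}, \tag{3.1}$$

we set

$$B_k=\theta\Big(I-\frac{ss^T}{s^Ts}\Big)+\frac{yy^T}{s^Ty},\qquad\theta=\frac{y^Ty}{s^Ty}. \tag{3.2}$$

Otherwise we set $B_k=\theta_0I$. The first term in (3.1) is the angle test of [4]. The second is a cautious rule of the type used in [18].

**Lemma 3.1.** *We have $B_k\ge(c\theta_0/2)I$, and $v^TB_k^{-1}v\ge c\|v\|\|B_k^{-1}v\|$ for all $v$. If (3.1) holds, then $\|B_k\|\le2\|y\|/(c\|s\|)$.*

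**Proof.** The case $B_k=\theta_0I$ is clear. Otherwise let $\phi$ be the angle between $s$ and $y$, so that $\cos\phi>c$ and $\theta=\|y\|/(\|s\|\cos\phi)$. By [4, Theorem 3.1], the characteristic polynomial of (3.2) is

$$(\lambda-\theta)^{n-2}(\lambda^2-2\theta\lambda+\theta^2\cos^2\phi).$$

The extreme eigenvalues are therefore $\lambda_\pm=\theta(1\pm\sin\phi)$. Hence $\lambda_+\le2\theta$ and $\lambda_-\ge\frac12\theta\cos^2\phi=s^Ty/(2s^Ts)$. By the Kantorovich inequality, the cosine of the angle between $v$ and $B_k^{-1}v$ is at least $2\sqrt{\lambda_-\lambda_+}/(\lambda_-+\lambda_+)=\cos\phi$. □

The second approximation is a symmetric matrix that is never formed, but whose products can be estimated by gradient differences. The Hessian may oscillate at any prescribed scale, so we choose the scale of the differences at random.

Fix $\rho>0$ and $0<\omega\le1/2$, and put

$$M=\lceil\omega^{-2}\rceil,\qquad a_j=\rho\omega^{2j},\qquad h_j=\omega a_j,\qquad b_j=(a_j^2-a_{j+1}^2)^{1/2}.$$

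A *sample at $z$* is a pair $(j,w)$, where $j$ is uniform on $\{0,\dots,M-1\}$ and $w=z+(\rho^2-a_j^2)^{1/2}\zeta$. Its *matrix* is $G=H_{a_j}(w)$. Its *secant vector* for $v\ne0$ is

$$Y(v)=\frac{\|v\|}{h_j}\Big[g\Big(w'+h_j\frac v{\|v\|}\Big)-g(w')\Big],\qquad w'=w+b_j\zeta', \tag{3.3}$$

where a new $\zeta'$ is drawn for each evaluation of $Y$.

**Lemma 3.2.** *Let Assumption 2.2 hold. Then $\mathbb EG=H_\rho(z)$. Moreover, there is a function $V=V(j,w)$ with $\mathbb EV\le5L\omega\sqrt n$ such that*

$$\mathbb E\big[\|Y(v)-Gv\|\ \big|\ j,w\big]\le V\|v\|\qquad\text{for every }v\ne0.$$

**Proof.** The first claim holds because the two Gaussian variances add up to $\rho^2$.

Let $\|v\|=1$. Replacing $g$ by $g_{a_{j+1}}$ in (3.3) and using Lemma 2.4(a), we get

$$\Big\|Y(v)-\int_0^1H_{a_{j+1}}(w'+th_jv)\,v\,dt\Big\|\le\frac{2La_{j+1}\sqrt n}{h_j}=2L\omega\sqrt n.$$

Put $\psi(\cdot)=\|H_{a_{j+1}}(\cdot)-G\|\in[0,2L]$. Since $b_j\ge a_j/2$, Lemma 2.4(b) gives, for $t\in[0,1]$,

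$$\mathbb E[\psi(w'+th_jv)\mid j,w]\le\mathbb E[\psi(w')\mid j,w]+2L\omega.$$

So the stated inequality holds with $V=\mathbb E[\psi(w')\mid j,w]+4L\omega\sqrt n$.

To bound $\mathbb EV$, let $W_0=z$ and $W_{i+1}=W_i+b_i\zeta_i$. Since $a_i^2=b_i^2+a_{i+1}^2$, the matrices $H_{a_i}(W_i)$ form a martingale. Their Frobenius norms are at most $L\sqrt n$. Given $j$, the pair $(w,w')$ has the law of $(W_j,W_{j+1})$. By orthogonality of martingale increments,

$$\mathbb E\psi(w')^2\le\frac1M\sum_{i=0}^{M-1}\mathbb E\|H_{a_{i+1}}(W_{i+1})-H_{a_i}(W_i)\|_F^2\le\frac{nL^2}M\le nL^2\omega^2.$$

Thus $\mathbb EV\le5L\omega\sqrt n$. □

We now combine several such matrices. Given positive integers $T,q$ and symmetric matrices $G_1,\dots,G_T$ of norm at most $L$, define

$$A_t=I-\frac1{2TL}\sum_{i<t}G_i,\qquad\Sigma_t=\frac{A_t^{2q}}{\operatorname{tr}A_t^{2q}},\qquad\pi_t=\frac{\operatorname{tr}A_t^{2q}}{\operatorname{tr}A_t^{2q+1}}. \tag{3.4}$$

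For $1\le t\le T+1$ the eigenvalues of $A_t$ lie in $[\frac12,\frac32]$. Hence $0<\pi_t\le2$.

**Lemma 3.3.** *If $\lambda_1\big(\frac1T\sum_tG_t\big)\le-\lambda$ for some $0<\lambda\le L$, then*

$$\frac1T\sum_{t=1}^T\pi_t\langle\Sigma_t,G_t\rangle\le-\frac45\lambda+\frac{L\log n}q+\frac{2qL}T.$$

**Proof.** Put $m=2q$ and $F=-G_t/(2TL)$. For $0\le\alpha\le1$ let $A=A_t+\alpha F\ge\frac12I$ and $\varphi(\alpha)=\log\operatorname{tr}A^{m+1}$. Then

$$\varphi'(0)=-\frac{m+1}{2TL}\,\pi_t\langle\Sigma_t,G_t\rangle.$$

For $a,b>0$ we have $\sum_{i=0}^{m-1}a^ib^{m-1-i}\le\frac m2(a^{m-1}+b^{m-1})$. Applying this in an eigenbasis of $A$, we obtain

$$\frac{d^2}{d\alpha^2}\operatorname{tr}A^{m+1}=(m+1)\sum_{i=0}^{m-1}\operatorname{tr}(A^iFA^{m-1-i}F)\le m(m+1)\operatorname{tr}(A^{m-1}F^2).$$

Since $\|F\|\le1/(2T)$ and $\operatorname{tr}A^{m-1}\le4\operatorname{tr}A^{m+1}$, it follows that $\varphi''\le m(m+1)/T^2$.

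Now sum the Taylor bounds for $\varphi(1)-\varphi(0)$ over $t$. We have $A_1=I$, and $A_{T+1}$ has an eigenvalue of at least $1+\lambda/(2L)$. Therefore

$$(m+1)\log\Big(1+\frac\lambda{2L}\Big)\le\log n-\frac{m+1}{2TL}\sum_t\pi_t\langle\Sigma_t,G_t\rangle+\frac{m(m+1)}{2T}.$$

Multiply by $2L/(m+1)$ and use $\log(1+a)\ge\frac45a$ for $0\le a\le\frac12$. □

## 4. Computation of the descent pair of directions

### 4.1. The quasi-Newton direction

We take $p_k=-B_k^{-1}g_k$. By [4, Eq. (4.3)], this is an explicit combination of $g_k$, $s_{k-1}$ and $y_{k-1}$. Lemma 3.1 gives

$$-g_k^Tp_k\ge c\|g_k\|\|p_k\|,\qquad-g_k^Tp_k\ge\frac{\|g_k\|^2}{\|B_k\|},\qquad\|p_k\|\ge\frac{\|g_k\|}{\|B_k\|}. \tag{4.1}$$

### 4.2. The negative curvature direction

Given $0<\eta\le L$ and $\delta>0$, put $\kappa=L/\eta$ and

$$q=\lceil10\kappa\log(en)\rceil,\qquad T=\lceil10^4\kappa q\rceil,\qquad K=\lceil16\log(200T)\rceil,$$

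$$r=\frac\delta{20\sqrt K},\qquad\rho=\frac r{20\sqrt{n\kappa}},\qquad\omega=\frac1{n^2T^9}.$$

We shall use that $T\ge10^5\kappa^2$, $q\le10^{-4}T$ and $K+1\le T$.

Let $Y_1,\dots,Y_{t-1}$ be the secant maps (3.3) of the samples taken before round $t$. Denote by $P_t(\xi)$ the result of starting from $v=\xi$ and applying $q$ times the update

$$v\leftarrow v-\frac1{2TL}\sum_{i<t}Y_i(v). \tag{4.2}$$

Like the eigenvectors in [4, Lemma 3.2], the new vector is a combination of a direction and a secant vector. Here the secant vector is averaged over the stored samples.

**Procedure 4.1.** Given $x,\eta,\delta,L$, perform the following for $t=1,\dots,T$.

- **Step 1:** Compute $\nu_t=\big(\frac1K\sum_{i=1}^K\|P_t(\xi_{t,i})\|^2\big)^{1/2}$.
- **Step 2:** Compute $\tilde u_t=rP_t(\xi_t)/\nu_t$.
- **Step 3:** If $S_f(\tilde u_t)\le-\eta r^2/50$, return the vector $d\in\{\tilde u_t,-\tilde u_t\}$ with the smaller value of $f(x+d)$.
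- **Step 4:** Draw $\tau_t$ uniformly from $[0,1]$. Take and store a sample $(j_t,w_t)$ at $z_t=x+\sqrt{\tau_t}\,\tilde u_t$.

Return $d=0$ if all rounds are completed. Also return $d=0$ as soon as a division by zero, or an evaluation farther than $\delta$ from $x$, would be required.

A run stores $T+O(1)$ vectors. It uses at most $2T^2q(K+1)$ gradients and $2T+1$ function values. Whatever $f$ is, a nonzero output satisfies

$$\|d\|\le\delta,\qquad f(x+d)\le f(x)-\frac{\eta r^2}{100}=f(x)-\frac{\eta\delta^2}{4\cdot10^4K}. \tag{4.3}$$

**Theorem 4.2.** *Let Assumption 2.2 hold and let $0<\eta\le L$. If $x$ does not satisfy the $(\eta,\delta)$-curvature condition, then Procedure 4.1 returns a nonzero vector with probability at least $1/2$.*

**Proof.** Consider the process obtained by carrying out all $T$ rounds and ignoring the stopping rules. Since $\|Y_i(v)\|\le L\|v\|$, the update (4.2) maps nonzero vectors to nonzero vectors. So the process is well defined almost surely. It suffices to show that, with probability at least $1/2$, all its evaluations lie within distance $\delta$ of $x$ and the test in Step 3 holds for some $t$.

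Let $G_t$ be the matrix of the $t$th sample, and define $A_t,\Sigma_t,\pi_t$ by (3.4). Let $\mathcal F_t$ be the $\sigma$-field generated by all random choices up to and including Step 1 of round $t$. Put

$$u_t=\frac{rA_t^q\xi_t}{\nu_t},\qquad\sigma_t^2=\frac{r^2\operatorname{tr}A_t^{2q}}{\nu_t^2}.$$

The quantities $\Sigma_t,\pi_t,\sigma_t$ are $\mathcal F_t$-measurable. Conditionally on $\mathcal F_t$, the vector $u_t$ has the law $N(0,\sigma_t^2\Sigma_t)$.

*(i) A martingale.* Define

$$X_t=\langle\Sigma_t,G_t\rangle,\qquad X_t'=\langle\Sigma_t,H_\rho(z_t)\rangle,\qquad X_t''=\langle\Sigma_t,H_\rho(x+\sqrt{\tau_t}\,u_t)\rangle,\qquad Z_t=\frac{S_{f_\rho}(u_t)}{\sigma_t^2}.$$

Lemma 3.2 gives $\mathbb E[X_t'-X_t\mid\mathcal F_t]=0$, and (2.1) gives $\mathbb E[Z_t-X_t''\mid\mathcal F_t]=0$. Hence

$$D_t=\pi_t(Z_t-X_t''+X_t'-X_t)$$

is a martingale difference sequence.

The variables $X_t,X_t',X_t''$ are bounded in absolute value by $L$. Also $|Z_t|\le L\|u_t\|^2/\sigma_t^2$ and $\mathbb E[\|u_t\|^4\mid\mathcal F_t]\le3\sigma_t^4$. Therefore $\mathbb ED_t^2\le4(\sqrt3+3)^2L^2\le100L^2$. By Chebyshev's inequality,

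$$\frac1T\sum_tD_t\le\frac\eta{10} \tag{4.4}$$

fails with probability at most $10^4\kappa^2/T\le0.1$.

*(ii) Three further events.* At most $T^2q(K+1)\le T^4$ secant vectors are computed. Each of the following statements fails with probability at most $0.01$.

- **(E1)** Every standard Gaussian vector drawn has norm at most $\sqrt{5Kn}$, and $\|u_t\|^2\le5K\sigma_t^2$ for all $t$. By (2.3), the failure probability is at most $4T^4e^{-K}$.
- **(E2)** For all $t$, the number $\frac1K\sum_i\|A_t^q\xi_{t,i}\|^2$ lies between $\frac12\operatorname{tr}A_t^{2q}$ and $2\operatorname{tr}A_t^{2q}$. Apply (2.2) conditionally on $A_t$, with weights at most $1/K$ and deviation parameter $K/16$. The failure probability is at most $2Te^{-K/16}$.
- **(E3)** Every computed secant vector satisfies $\|Y_i(v)-G_iv\|\le L\|v\|/(nT^4)$. Each argument $v$ is fixed before the corresponding $\zeta'$ is drawn. So Lemma 3.2 gives $\mathbb E\big[\|Y_i(v)-G_iv\|/\|v\|\big]\le5L\omega\sqrt n$. By Markov's inequality, the failure probability is at most $T^4\cdot5\omega\sqrt n\cdot nT^4\le5/T$.

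From now on assume (4.4) and (E1)–(E3). They hold together with probability greater than $1/2$.

*(iii) Accuracy and location of the computed vectors.* By (E3) and $\|A_t\|\ge\frac12$, one update (4.2) differs from $A_tv$ by at most $\|A_t\|\|v\|/(nT^4)$. Induction and (E1) give, for every $\xi$ used in round $t$,

$$\|P_t(\xi)-A_t^q\xi\|\le\Big[\Big(1+\frac1{nT^4}\Big)^q-1\Big]\|A_t\|^q\|\xi\|\le\frac{2q\sqrt{5Kn}}{nT^4}\|A_t\|^q\le\frac{(\operatorname{tr}A_t^{2q})^{1/2}}{T^2\sqrt n}.$$

Together with (E2), this shows that $\frac12\le\nu_t/(\operatorname{tr}A_t^{2q})^{1/2}\le2$. Consequently,

$$\frac r2\le\sigma_t\le2r,\qquad\|\tilde u_t-u_t\|\le\frac{2r}{T^2\sqrt n}. \tag{4.5}$$

By (E1), $\|u_t\|\le\sqrt{20K}\,r=\delta/\sqrt{20}$. So both $u_t$ and $\tilde u_t$ have norm at most $\delta/4$. Each of the displacements $\|w_t-z_t\|$, $\|w'-w_t\|$ and $h_{j_t}$ is at most $\rho\sqrt{5Kn}\le\delta/100$. Thus the points $w_t$, and all points at which $f$ or $g$ is evaluated, lie within distance $\delta/2$ of $x$.

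*(iv) The average matrix has a negative eigenvalue.* Recall that $G_t=\mathbb E_\zeta\nabla^2f(w_t+a_{j_t}\zeta)$. The event $a_{j_t}\|\zeta\|>\delta/2$ has probability at most $4n\rho^2/\delta^2\le1/(20\kappa)$. Conditioning on its complement gives a matrix in $\partial_\delta^2f(x)$ within distance $2L/(20\kappa)=\eta/10$ of $G_t$.

By convexity, $\frac1T\sum_tG_t$ is also within $\eta/10$ of $\partial_\delta^2f(x)$. Since the curvature condition fails at $x$, the smallest eigenvalue of this average is at most $-0.9\eta$. Lemma 3.3 yields

$$\frac1T\sum_t\pi_tX_t\le-0.72\eta+0.1\eta+2\cdot10^{-4}\eta\le-\frac\eta2. \tag{4.6}$$

*(v) Some trial step is accepted.* By Lemma 2.4(b) and (4.5),

$$|X_t''-X_t'|\le\frac L\rho\|\tilde u_t-u_t\|\le\frac{40\kappa^{3/2}}{T^2}\,\eta\le\frac\eta{20}.$$

We have $\pi_tZ_t=\pi_tX_t+D_t+\pi_t(X_t''-X_t')$. So (4.4) and (4.6) give $\frac1T\sum_t\pi_tZ_t\le-0.3\eta$. Since $0<\pi_t\le2$, there is a round $t$ with $Z_t\le-0.15\eta$. For this round, (4.5) gives

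$$S_{f_\rho}(u_t)\le-0.0375\,\eta r^2.$$

By Lemma 2.4(a), replacing $f_\rho$ by $f$ changes the left side by at most $2Ln\rho^2=\eta r^2/200$. On the ball of radius $\delta/4$, the function $S_f$ has Lipschitz constant $L\delta/2$. So replacing $u_t$ by $\tilde u_t$ changes it by at most

$$\frac{L\delta r}{T^2}=\frac{20\kappa\sqrt K}{T^2}\,\eta r^2\le\frac{\eta r^2}{200}.$$

Hence $S_f(\tilde u_t)\le-0.0275\,\eta r^2<-\eta r^2/50$, and the test in Step 3 holds. □

The steps $h_j$ can be exponentially small in a power of $nT$. They are needed only because we work with gradients alone. If Hessian-vector products are available, one may take $w=z+\rho\zeta$, $G=\nabla^2f(w)$ and $Y(v)=Gv$. Lemma 3.2 then holds with $V=0$, and $G_t\in\partial^2_\delta f(x)$ in part (iv). The rest of the proof is unchanged.

## 5. The algorithm

Fix $c,\mu,\beta\in(0,1)$. A *test* at $x$ with parameters $(\eta,\delta,L)$ consists of independent runs of Procedure 4.1. The $i$th test made by the algorithm uses at most $\lceil\log_2(2i^2/\beta)\rceil$ runs. It returns the first nonzero output, or zero if there is none.

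Call a test *wrong* if $g$ is $L$-Lipschitz, the $(\eta,\delta)$-curvature condition fails at $x$, and the test returns zero. By Theorem 4.2, applied conditionally on the past,

$$\mathbb P(\text{the }i\text{th test is made and is wrong})\le\frac\beta{2i^2}. \tag{5.1}$$

The algorithm has two modes. The *terminating mode* takes $\epsilon,\eta,\delta,L$ as input and uses $\theta_0=L$. The *nonterminating mode* needs no problem constants and uses $\theta_0=1$.

**Algorithm 5.1.** Curvilinear memoryless BFGS with averaged curvature

- **Step 1:** Given $x_0$, set $k=0$.
- **Step 2:** Set $d_k=0$.
  - (a) *Terminating mode.* If $\|g_k\|\le\epsilon$, let $d_k$ be the output of a test at $x_k$ with parameters $(\eta,\delta,L)$. If this output is zero, stop and return $x_k$.
  - (b) *Nonterminating mode.* For $j=1,\dots,k$, as long as $d_k=0$ and $\|g_k\|\le2^{-j}$, let $d_k$ be the output of a test at $x_k$ with parameters $(2^{-j},2^{-j},2^j)$. We call $j$ the *level* of this test.
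- **Step 3:** Compute $p_k=-B_k^{-1}g_k$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x_k+\alpha p_k)\le f(x_k)+\mu\alpha g_k^Tp_k. \tag{5.2}$$
- **Step 4:** Let $x_{k+1}$ be a point with the least value of $f$ among
$$x_k+\alpha_kp_k,\qquad x_k+d_k,\qquad x_k+\alpha_kp_k+\sqrt{\alpha_k}\,d_k.$$
- **Step 5:** Set $k=k+1$ and go to Step 2.

The last candidate in Step 4 lies on the curve of Moré and Sorensen. The choice between this curve and the separate directions is similar to that in [21], and the proofs use only the first two candidates. Step 3 terminates because $p_k$ is a descent direction whenever $g_k\ne0$. The values $f(x_k)$ are nonincreasing.

**Lemma 5.2.** *Let Assumption 2.2 hold and let $\theta_0=L$. Then*

$$\alpha_k\ge\frac{(1-\mu)c}2,\qquad f(x_k)-f(x_{k+1})\ge\frac{\mu(1-\mu)c^2}{4L}\|g_k\|^2.$$

**Proof.** By Lemma 3.1, $-g_k^Tp_k=p_k^TB_kp_k\ge\frac12cL\|p_k\|^2$. Since

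$$f(x_k+\alpha p_k)\le f(x_k)+\alpha g_k^Tp_k+\tfrac12L\alpha^2\|p_k\|^2,$$

condition (5.2) holds for all $\alpha\le(1-\mu)c$. This proves the first bound. Lemma 3.1 also gives $\|B_k\|\le2L/c$. The second bound now follows from (4.1) and (5.2). □

**Theorem 5.3.** *Let Assumption 2.2 hold, let $\Delta=f(x_0)-\inf f<\infty$, and let $\epsilon,\delta>0$ and $0<\eta\le L$. Put $\kappa=L/\eta$ and $J=1+\Delta/(\eta\delta^2)$. In the terminating mode, Algorithm 5.1 stops after at most*

$$C\left(\frac{L\Delta}{\epsilon^2}+J\kappa^5\log^6\frac{enJ\kappa}\beta\right) \tag{5.3}$$

*function and gradient evaluations, where $C$ depends only on $c$ and $\mu$. It stores $O(\kappa^2\log n)$ vectors. With probability at least $1-\beta$, its output is an $(\epsilon,\eta,\delta)$-second-order point.*

**Proof.** By Lemma 5.2, there are $O(L\Delta/\epsilon^2)$ iterations with $\|g_k\|>\epsilon$. Apart from the tests, every iteration uses $O(1)$ evaluations.

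Each remaining iteration makes one test. Every test except the last returns a nonzero vector. By (4.3) and Step 4, there are at most $1+4\cdot10^4K\Delta/(\eta\delta^2)$ tests.

Let $\ell=\log(enJ\kappa/\beta)$. Then $q=O(\kappa\ell)$, $T=O(\kappa^2\ell)$ and $K=O(\ell)$. So there are $O(J\ell)$ tests, each with $O(\ell)$ runs, and each run uses $O(T^2qK)=O(\kappa^5\ell^4)$ evaluations. This gives (5.3). The storage is $T+O(1)$ vectors.

By (5.1), the probability that some test is wrong is at most $\sum_i\beta/(2i^2)<\beta$. If no test is wrong, the output satisfies the curvature condition. Its gradient has norm at most $\epsilon$ by Step 2(a). □

The first term of (5.3) has the optimal order for finding a small gradient in this function class in high dimension [7]. We do not claim that the second term is optimal.

**Theorem 5.4.** *Let Assumption 2.1 hold, and run Algorithm 5.1 in the nonterminating mode.*

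*(a) For every outcome of the random choices, $g_k\to0$ and $d_k\to0$.*

*(b) If $g$ is locally Lipschitz, then almost surely $\partial^2f(x^*)$ contains a positive semi-definite matrix for every limit point $x^*$ of $\{x_k\}$.*

*(c) If $f\in C^2$, then almost surely $\liminf_{k\to\infty}\lambda_1(\nabla^2f(x_k))\ge0$.*

**Proof.** The iterates lie in $\Omega$, and $f(x_k)$ decreases to a finite limit $f^*$. By (4.3), the tests of any fixed level return a nonzero vector only finitely often. Since an output of level $j$ has norm at most $2^{-j}$, we get $d_k\to0$.

(a) Suppose that a limit point $x^*$ has $\|g(x^*)\|=2\gamma>0$. Choose $R>0$ such that

$$\|g(z)-g(z')\|\le c\gamma\min\{1-\mu,\tfrac14\} \tag{5.4}$$

for all $z,z'$ in the closed ball $U$ of radius $3R$ about $x^*$. Then $\|g\|\ge\gamma$ on $U$, so only finitely many levels are ever tested at points of $U$. Hence $d_k=0$ for all large $k$ with $x_k\in U$. For such $k$ we have $s_k=\alpha_kp_k$, and (4.1) and (5.2) give

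$$f(x_k)-f(x_{k+1})\ge\mu c\gamma\|s_k\|.$$

Take a large $k_0$ with $\|x_{k_0}-x^*\|\le R$ and $f(x_{k_0})-f^*<\mu c\gamma R$. By induction, all later iterates are within $2R$ of $x^*$, and $\sum_{k\ge k_0}\|s_k\|<R$. In particular, $s_k\to0$.

Let $k>k_0$. By the mean value theorem, (4.1) and (5.4), every trial step $\alpha p_k$ of length at most $R$ satisfies (5.2). Thus $\|s_k\|\ge\min\{\|p_k\|,R/2\}$. By Lemma 3.1, (4.1) and (5.4), either $B_k=I$ and $\|p_k\|\ge\gamma$, or

$$\|p_k\|\ge\frac{c\gamma\|s_{k-1}\|}{2\|y_{k-1}\|}\ge2\|s_{k-1}\|.$$

Therefore $\|s_k\|\ge\min\{R/2,\gamma,2\|s_{k-1}\|\}$. Since $s_{k_0}\ne0$, this contradicts $s_k\to0$. So every limit point is stationary, and compactness gives $g_k\to0$.

(b) Multiply $f$ by a smooth compactly supported function that equals $1$ within distance $1$ of $\Omega$. The product $\tilde f$ has a globally Lipschitz gradient, say with constant $\tilde L$. The tests evaluate $f$ and $g$ only within distance $1/2$ of $\Omega$. Thus their outputs, and the curvature conditions concerned, are the same for $f$ and $\tilde f$. By (5.1) for $\tilde f$ and the Borel–Cantelli lemma, almost surely only finitely many tests are wrong. Assume that this is so.

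Fix $j$ with $2^j\ge\tilde L$. For all large $k$ we have $\|g_k\|\le2^{-j}$, and no test of level at most $j$ returns a nonzero vector. The test of level $j$ is then made at $x_k$, returns zero, and is not wrong. Hence $x_k$ satisfies the $(2^{-j},2^{-j})$-curvature condition for all large $k$.

Let $x^*$ be any limit point, and choose such a $k$ with $\|x_k-x^*\|\le2^{-j}$. We obtain a matrix

$$G^{(j)}\in\partial^2_{2^{1-j}}f(x^*)\quad\text{with}\quad G^{(j)}\ge-2^{-j}I.$$

These sets are compact and nested. Any cluster point of $\{G^{(j)}\}$ therefore belongs to $\partial^2f(x^*)$, and it is positive semi-definite.

(c) By (b), almost surely $\nabla^2f(x^*)\ge0$ at every limit point. The claim follows from the continuity of $\nabla^2f$ and the compactness of $\Omega$. □

## 6. Conclusions

We have strengthened the convergence theorem of [4] for a modified method, in which the negative curvature direction comes from averaged gradient differences. First-order convergence needs only continuous differentiability and a compact level set. For a Lipschitz gradient, the method reaches an approximate second-order condition on the objective itself with high probability. The number of evaluations is polylogarithmic in the dimension, although the Hessian may be discontinuous.

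The results are theoretical, and we report no numerical experiments. When the Hessian is Lipschitz, the methods of [1,2,6,22,24] have better bounds. We do not know the best exponent of $L/\eta$ in (5.3), or whether a polylogarithmic bound is possible with only $O(1)$ stored vectors.
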